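# Energy-Efficient Scheduling with Arbitrary Time and Processor Eligibility Restrictions: Beyond the Bell Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study energy minimization on speed-scalable processors with power $s^\alpha$, for a fixed $\alpha>1$. Each task has a set of eligible processors, and on each of them its own work and its own eligible times. Preemption is allowed and migration is not. Even when the eligible times are intervals, the best known approximation ratio is essentially the generalized Bell number $\tilde B_\alpha=(\Theta(\alpha/\log\alpha))^\alpha$.

For unbounded speeds we give two randomized polynomial time algorithms. The first has ratio $(1+\varepsilon)4^{\alpha-1}$. This is the right order of growth, since the problem is NP-hard to approximate within $\Omega((3/2)^\alpha)$. The second has expected ratio $\tilde B_\alpha-\delta_\alpha$ for a non-explicit $\delta_\alpha>0$, so the Bell number is not optimal for any $\alpha>1$. We also approximate the minimum peak speed within $4+\varepsilon$. When each task has one window common to all processors, we show that speed $11.66$ suffices to eliminate migration on unrelated processors.

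## 1 Introduction

Energy is a main cost of parallel computing, and speed scaling is a standard way to reduce it. A processor at speed $s$ draws power $s^\alpha$, so work should be spread evenly over processors and over time. Eligibility limits both kinds of spreading. A task may need hardware or data that only some processors have, and only at some times.

Jin, Zhang, Song, Fan and Liu [1] studied scheduling for energy minimization on restricted parallel processors (SEMRPP) with a common release time and deadline. They obtained a ratio just below $2^\alpha$, and they respect a speed limit $s_{max}$ when it is generous enough. Once tasks have their own time restrictions, the known ratio grows faster than any exponential in $\alpha$ and gives no constant bound on the peak speed. We show that both kinds of guarantee survive under arbitrary time restrictions.

**Previous Work:** Yao et al. [2] solved the single processor problem. Albers et al. [3] studied identical processors without migration, and Greiner et al. [4] gave the ratio $\tilde B_{\lceil\alpha\rceil}$ for arbitrary windows. Here $\tilde B_\alpha=\mathbb E N^\alpha$, where $N$ is Poisson with mean 1. Megow and Zondervan [5] recently proved that speed 2 eliminates migration on identical processors.

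With a common window, energy minimization is $\ell_\alpha$-norm load balancing. Azar et al. [6] treated eligibility restrictions, and Im and Li [7] gave improved ratios for unrelated processors. In this case the peak speed can be approximated within 2, and any ratio below $3/2$ is NP-hard [8]. Eliminating migration on unrelated processors costs a factor of exactly 4 in speed [9].

Bampis et al. [10] allowed processor-dependent work and windows. They obtained $(1+\varepsilon)\tilde B_\alpha$ by independent rounding, which is the best ratio we know of for that model. Makarychev and Sviridenko [11] obtained the same ratio for a wide class of problems. For polynomial congestion games the Bell number is optimal unless P = NP [12].

Our main rounding step is a constructive version, for nonnegative vectors, of the theorem of Marcus, Spielman and Srivastava [13]. Polynomial time algorithms for the signing form of that theorem appear in [14, 15]. Insertion followed by recursive repair is used by Jadbabaie, Saberi and Sra [15] for graph signings. We also draw on Wilson's cycle popping [16] and Rosenfeld's counting argument [17].

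Rounding our linear program is also a relaxed hypergraph matching problem, of the kind that arises in restricted submodular Santa Claus. For that allocation problem, Bamas et al. [18] proved a factor $O(\log\log n)$ and a constant was recently obtained in [19]. We therefore do not claim that the existence of some constant for such matchings is new.

**Our contribution:** We allow processor-dependent work and arbitrary eligible time sets, with preemption and without migration.

- For unbounded speeds we give a $(1+\varepsilon)4^{\alpha-1}$-approximation (Theorem 3). Only the base of the exponential can be improved, unless NP $\subseteq$ BPP (Lemma 3).
- Under a speed limit the same energy bound holds, and the limit is exceeded by a factor of at most $(4+\varepsilon)\frac{\alpha}{\alpha-1}$. The peak speed alone can be approximated within $4+\varepsilon$ (Theorem 3).
- The bound $4^{\alpha-1}$ is below $\tilde B_\alpha$ only from about $\alpha=12$. For unbounded speeds, a second algorithm beats $\tilde B_\alpha$ in expectation for every $\alpha>1$, by a margin that we do not make explicit (Theorem 4).
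- If each task has one processor-independent window, speed $11.66$ eliminates migration on unrelated processors (Theorem 2).

These results do not improve the constants known for a common window.

Section 2 defines the model, and Section 3 gives the relaxation and the hardness bound. Section 4 proves the rounding theorem. Sections 5 and 6 treat single-window tasks and general tasks. Section 7 concludes.

## 2 Problem and Model

There are tasks $J_1,\dots,J_n$ and processors $P_1,\dots,P_m$. Task $J_j$ has a nonempty eligibility set $\mathcal M_j$. For each $P_i\in\mathcal M_j$ it has work $w_{ij}>0$ and an eligible time set $A_{ij}$, which is a finite union of intervals of total length $|A_{ij}|>0$.

A schedule assigns each $J_j$ to one $P_i\in\mathcal M_j$ and executes $w_{ij}$ units of work there during $A_{ij}$, possibly with interruptions. A processor runs one task at a time, at a speed $s\in[0,s_{max}]$, and draws power $s^\alpha$. We allow $s_{max}=\infty$. The goal is to minimize the total energy, whose optimum is $OPT$. SEMRPP is the case $w_{ij}=w_j$ and $A_{ij}=[0,C]$.

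All data are rational, and $\alpha>1$ and $\varepsilon>0$ are fixed rationals. Irrational energy values are replaced by close rational approximations, and we absorb this loss in $\varepsilon$.

The endpoints of the sets $A_{ij}$ cut the time axis of $P_i$ into *slots*. Slots of different processors are distinct, and we regard $A_{ij}$ as a set of slots of $P_i$. Slot $r$ has length $\ell_r$. For functions on the slots we write
$$\int f=\sum_r\ell_rf(r),\qquad \langle f,g\rangle=\int fg,\qquad \|f\|^2=\langle f,f\rangle .$$

## 3 Preliminary Lemmas

A *mode* $v$ of $J_j$ consists of a processor $P_i\in\mathcal M_j$ and a speed $s_v$. It has slot set $A_v=A_{ij}$, running time $p_v=w_{ij}/s_v$ and energy $e_v=p_vs_v^\alpha$. Given a finite set $V_j$ of modes for each task, we use the following relaxation, which is similar to that of [10].

$$\mathbf{(P_1)}\qquad\min\sum_v e_vx_v$$
$$\text{s.t.}\quad\sum_{v\in V_j}x_v=1\quad\forall j,\qquad \sum_v y_v(r)\le1\quad\forall r,$$
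$$0\le y_v\le x_v\mathbf 1_{A_v},\qquad\int y_v=p_vx_v\quad\forall v .$$

Here $y_v(r)$ is the fraction of slot $r$ used by mode $v$.

**Lemma 1.** *In polynomial time one can construct sets $V_j$ of modes with speeds at most $s_{max}$ such that, for a feasible instance, $\mathbf{(P_1)}$ has value at most $(1+\varepsilon)OPT$.*

*Proof.* By convexity, some optimal schedule has constant speed in each slot. This speed is at most $\bar s=\min\{s_{max},\sum_{i,j}w_{ij}/\min_r\ell_r\}$. By convexity again, each task may then be run at its average speed, which lies in $[w_{ij}/|A_{ij}|,\bar s]$.

Cover each such range by a geometric grid of ratio $1+\varepsilon'$, together with $\bar s$. This gives polynomially many modes. Rounding speeds up to the grid keeps the schedule feasible and multiplies its energy by at most $(1+\varepsilon')^{\alpha-1}$. The result is an integral solution of $\mathbf{(P_1)}$. ∎

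**Lemma 2.** *Let $T$ contain one mode per task. Suppose that numbers $q_v\geq 0$ satisfy $\sum_{v\in T'}q_v\le|\bigcup_{v\in T'}A_v|$ for all $T'\subseteq T$. Then each $v\in T$ can be given $q_v$ units of time in $A_v$, without overlap, in polynomial time.*

*Proof.* Apply the max-flow min-cut theorem to the bipartite network with supplies $q_v$ and slot capacities $\ell_r$. ∎

The next lemma is a standard gap version of the reduction in [8].

**Lemma 3.** *There is an absolute constant $c_0>0$ such that SEMRPP with $s_{max}=\infty$ is NP-hard to approximate within any factor below $c_0(3/2)^\alpha$.*

*Proof.* Petrank [20] gives constants $B$ and $\gamma_0>0$ with the following property. Consider 3-dimensional matching with classes $X,Y,Z$ of size $q$, where each element lies in between 1 and $B$ triples. It is NP-hard to distinguish instances with a perfect matching from those in which every matching has size at most $(1-\gamma_0)q$.

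Create a processor for each of the $m\le Bq$ triples, and let $C=1$. Each element of $Y\cup Z$ gives one task of work 1. Each element of $X$ that lies in $t$ triples gives $t-1$ tasks of work 2. A task is eligible on the triples containing its element. The total work is $2m$, and a perfect matching gives energy $m2^\alpha$.

Suppose an assignment has $k$ loads of at least 3. All loads are at most $2B$ and their average is 2, so at most $2Bk$ loads differ from 2. If all triples of an element of $X$ have load 2, one of them holds both of its unit tasks. These triples form a matching of size at least $q-2Bk$. In the negative case, therefore, $k\ge\gamma_0m/(2B^2)$, and the energy is at least $k3^\alpha$. ∎

## 4 Nonnegative vectors

In this section each $V_j$ carries a rational probability distribution $(z_v)$, with all $z_v>0$. Each $v$ has a nonnegative function $\psi_v$ on the slots, of the form $\sqrt{c_v}f_v$ with $c_v>0$ and $f_v$ rational.

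**Theorem 1.** *Let $a,b>0$ be constants with $\sqrt a+\sqrt b<1$. Suppose that*
$$\sum_vz_v\langle\psi_v,f\rangle^2\le a\|f\|^2\quad\forall f,\qquad\sum_{v\in V_j}z_v\|\psi_v\|^2\le b\quad\forall j. \tag{1}$$
*Then in expected polynomial time one can find a set $T$, with one element of each $V_j$, such that $\sum_{v\in T}\langle\psi_v,f\rangle^2\le\|f\|^2$ for all $f$.*

The existence of $T$ follows from [13]. The proof below does not use that result.

Let $G_{uv}=\langle\psi_u,\psi_v\rangle\ge0$. A *selection on* a task set $S$ contains one element of $V_j$ for each $j\in S$. A selection $T$ is *valid* if $I-G_T$ is positive definite, where $G_T$ is the principal submatrix. Subsets of valid selections are valid, and a valid $T$ has $D(T):=\det(I-G_T)\in(0,1]$, with $D(\emptyset)=1$.

The operator $f\mapsto\sum_{v\in T}\langle\psi_v,f\rangle\psi_v$ has the same nonzero eigenvalues as $G_T$. So it suffices to find a valid selection on all tasks.

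Let $T$ be valid, and let $v$ belong to a further task. For a sequence $Q=(v_1,\dots,v_k)$ of distinct elements of $T$, put
$$\omega(v,Q)=G_{vv_1}G_{v_1v_2}\cdots G_{v_kv},$$
with $\omega(v,Q)=G_{vv}$ when $k=0$. Grouping the permutations in the determinant by their cycle through $v$ gives
$$\frac{D(T+v)}{D(T)}=1-\rho,\qquad\text{where}\quad\rho=\sum_Q\rho_Q,\quad\rho_Q=\frac{\omega(v,Q)\,D(T\setminus Q)}{D(T)}\ge0. \tag{2}$$
If $\rho<1$, then $T+v$ is valid by Sylvester's criterion.

**Algorithm 1: Insert$(T,j)$**

1. Draw $v\in V_j$ with probability $z_v$, and compute $\rho$.
2. With probability $\max\{0,1-\rho\}$, return $T+v$.
3. Otherwise discard $v$, choose $Q$ with probability $\rho_Q/\rho$, and delete its elements from $T$.
4. Restore the deleted tasks one after another by recursive calls to Insert. Go to step 1.

We start from $T=\emptyset$ and insert the $n$ tasks in turn. Note that, given $T$ and $v$, a sequence $Q$ is deleted with probability at most $\rho_Q$.

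*Proof of Theorem 1.* Give each valid selection the weight $\pi(T)=D(T)\prod_{v\in T}z_v$. The valid selections on any fixed task set have total weight at most 1. Put
$$\tau=\frac1{(\sqrt a+\sqrt b)^2}>1,\qquad\kappa=\frac1{\sqrt a(\sqrt a+\sqrt b)},\qquad q=\frac{\sqrt b}{\sqrt a+\sqrt b}<1 .$$
Then $a\kappa<1$, $\ \tau b/(1-a\kappa)=q$ and $\tau/(1-q)=\kappa$.

Let $N$ count the draws made by a call, including those of its recursive calls. We prove the following claim by induction on $|S|$. For $j\notin S$, Insert$(T,j)$ terminates almost surely for every valid $T$ on $S$, and every valid $T'$ on $S+j$ satisfies
$$\sum_{T\text{ valid on }S}\pi(T)\,\mathbb E\big[\tau^N\,\mathbf 1\{\text{Insert}(T,j)\text{ returns }T'\}\big]\le\kappa\,\pi(T'). \tag{3}$$

Place mass $\pi(T)$ on each valid $T$ on $S$. Move the mass according to the algorithm, multiplying it by $\tau$ at every draw. Consider one pass through steps 1–4.

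*A successful pass.* By (2), the mass sent to $T+v$ is $\tau\pi(T)z_v(1-\rho)=\tau\pi(T+v)$.

*A failed pass.* Fix the sequence $j_1,\dots,j_k$ of deleted tasks and the remaining selection $T_0$. The factor $D(T_0\cup Q)$ in $\pi(T_0\cup Q)$ cancels the denominator of $\rho_Q$. Hence the mass that reaches $T_0$ is at most
$$\tau\,\pi(T_0)\sum_{v\in V_j}\ \sum_{v_1\in V_{j_1},\dots,v_k\in V_{j_k}}z_vz_{v_1}\cdots z_{v_k}\,\omega(v,(v_1,\dots,v_k)).$$
The double sum does not depend on $T_0$. Each of the $k$ recursive calls starts with fewer than $|S|$ tasks. By induction, the mass on a selection $T$ after the repair is at most $\tau\kappa^k\pi(T)$ times this double sum.

Now sum over $j_1,\dots,j_k$. All terms are nonnegative, so we may let $v_1,\dots,v_k$ range over all elements, with repetition. Define the operator $\Sigma f=\sum_uz_u\langle\psi_u,f\rangle\psi_u$. By (1), the double sums add up to at most
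$$\sum_{v\in V_j}z_v\langle\psi_v,\Sigma^k\psi_v\rangle\le a^kb .$$
So a failed pass leaves mass at most $\tau b\sum_{k\ge0}(a\kappa)^k\,\pi(T)=q\,\pi(T)$ on each $T$. When $S=\emptyset$ only $k=0$ occurs, so the base case needs no hypothesis.

After $h$ failed passes the mass is at most $q^h\pi$. Each pass terminates almost surely by induction, and every starting selection has positive weight. Hence the call terminates almost surely. The total mass returned at $T'$ is at most $\tau\sum_hq^h\pi(T')=\kappa\pi(T')$, which proves (3).

Applying (3) to the $n$ insertions, the total number of draws satisfies $\mathbb E\tau^N\le\kappa^n$. By Jensen's inequality, $\mathbb EN\le n\ln\kappa/\ln\tau=O(n)$.

It remains to implement step 3. Put $v_0=v$, fix a prefix $(v_1,\dots,v_k)$, and let $R=T\setminus\{v_1,\dots,v_k\}$. By Cramer's rule and the permutation expansion, $D(R)\,[(I-G_R)^{-1}]_{uu'}$ is a sum over the simple paths from $u$ to $u'$ in $R$. Each path contributes the product of its $G$-entries times $D(R\setminus\text{path})$. Therefore the sum of $\rho_Q$ over all $Q$ with the given prefix is
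$$G_{v_0v_1}\cdots G_{v_{k-1}v_k}\,\frac{D(R)}{D(T)}\Big(G_{v_kv}+G_{v_k,R}\,(I-G_R)^{-1}G_{R,v}\Big).$$
So $Q$ can be sampled one element at a time. To avoid square roots, replace $G$ by the diagonally similar rational matrix $(c_u\langle f_u,f_v\rangle)$, which has the same principal minors and cycle products. ∎

**Corollary 1.** *If in addition each $\psi_v$ vanishes outside $A_v$, then each $v\in T$ can be given $(\int\psi_v)^2$ units of time in $A_v$, without overlap.*

*Proof.* For $T'\subseteq T$, let $f$ be the indicator of $U=\bigcup_{v\in T'}A_v$. Then $\sum_{v\in T'}(\int\psi_v)^2\le\|f\|^2=|U|$. Apply Lemma 2. ∎

## 5 Single-window tasks

Suppose that $A_{ij}$ is the same time interval $I_j$ on every eligible processor. A *migratory unit-speed schedule* runs $J_j$ on $P_i$ during a set $F_{ij}\subseteq I_j$, with $\sum_i|F_{ij}|/w_{ij}=1$. Two such sets are disjoint whenever they share a task or a processor.

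**Theorem 2.** *For single-window tasks, a migratory unit-speed schedule can be converted in expected polynomial time into a non-migratory schedule with speed $11.66$.*

*Proof.* Let $c=11.66>(2+\sqrt2)^2$. For each pair with $|F_{ij}|>0$, take the mode of $J_j$ on $P_i$ with speed $c$, and put
$$z_{ij}=\frac{|F_{ij}|}{w_{ij}},\qquad\psi_{ij}=\sqrt{\frac{w_{ij}}c}\ \frac{\mathbf 1_{A_{ij}}}{|I_j|}.$$
Then $\sum_iz_{ij}\|\psi_{ij}\|^2=\sum_i|F_{ij}|/(c|I_j|)\le1/c$.

Let $f_i$ be the part of $f$ on $P_i$, viewed as a function on $\mathbb R$. Let $f_i^*(t)$ be the supremum of the averages of $|f_i|$ over intervals containing $t$. Grafakos and Montgomery-Smith [21] proved that $\|f_i^*\|_{L^2}\le(1+\sqrt2)\|f_i\|_{L^2}$. On each processor the sets $F_{ij}\subseteq I_j$ are disjoint, so
$$\sum_{i,j}z_{ij}\langle\psi_{ij},f\rangle^2=\frac1c\sum_{i,j}|F_{ij}|\Big(\frac1{|I_j|}\int_{I_j}f_i\Big)^2\le\frac1c\sum_i\|f_i^*\|_{L^2}^2\le\frac{(1+\sqrt2)^2}c\|f\|^2 .$$
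Thus (1) holds with $\sqrt a+\sqrt b=(2+\sqrt2)/\sqrt c<1$. Corollary 1 gives each task the time $w_{ij}/c$ on a single processor. ∎

## 6 General tasks

Throughout this section $(x,y)$ is a feasible solution of $\mathbf{(P_1)}$.

### 6.1 A single-exponential ratio and the speed limit

Algorithm 1 does not preserve the probabilities $x_v$, so it may select expensive modes. We compensate by speeding up cheap modes more than expensive ones. The next lemma allows this, because it constrains only the average speed-up of each task.

**Lemma 4.** *Let $\lambda_v\ge0$ be rationals with $\Lambda_j:=\sum_{v\in V_j}x_v\lambda_v\ge4+\varepsilon$ for every $j$. In expected polynomial time one can choose a mode $v$ with $\lambda_v>0$ for each task, and schedule all tasks on their chosen processors at the speeds $\lambda_vs_v$ (which may exceed $s_{max}$).*

*Proof.* Discard the modes with $x_v\lambda_v=0$. Let $\phi_v=y_v/x_v$, so that $0\le\phi_v\le1$ and $\int\phi_v=p_v$. For $v\in V_j$ put
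$$z_v=\frac{x_v\lambda_v}{\Lambda_j},\qquad\psi_v=\frac{\phi_v}{\sqrt{\lambda_vp_v}} .$$
Then $\|\psi_v\|^2\le1/\lambda_v$, so $\sum_{v\in V_j}z_v\|\psi_v\|^2\le1/(4+\varepsilon)$. By Cauchy–Schwarz, $\langle\phi_v,f\rangle^2\le p_v\int\phi_vf^2$. Hence
$$\sum_vz_v\langle\psi_v,f\rangle^2\le\frac1{4+\varepsilon}\int\Big(\sum_vy_v\Big)f^2\le\frac{\|f\|^2}{4+\varepsilon}.$$
So (1) holds with $a=b=1/(4+\varepsilon)$. Corollary 1 gives each selected mode the time $p_v/\lambda_v$. ∎

**Theorem 3.** *For arbitrary eligibility sets, work and eligible time sets, the following can be computed in expected polynomial time.*

*(i) For a feasible instance, a schedule with energy at most $(1+\varepsilon)4^{\alpha-1}OPT$ and speeds at most $(4+\varepsilon)\frac\alpha{\alpha-1}s_{max}$. For $s_{max}=\infty$ this is a $(1+\varepsilon)4^{\alpha-1}$-approximation.*

*(ii) A schedule whose peak speed is at most $4+\varepsilon$ times the least possible.*

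*Proof.* (i) Solve $\mathbf{(P_1)}$ with the modes of Lemma 1. Let $E_j=\sum_{v\in V_j}x_ve_v$. For $v\in V_j$ put $t_v=e_v/E_j$ and
$$\lambda_v=(4+\varepsilon)\max\Big\{0,\ 1+\frac{1-t_v}{\alpha-1}\Big\}.$$
Since $\sum_{v\in V_j}x_vt_v=1$, we have $\Lambda_j\ge4+\varepsilon$, and Lemma 4 applies. The speed bound follows from $\lambda_v\le(4+\varepsilon)\alpha/(\alpha-1)$.

Using $1+u\le \exp(u)$, the energy of $J_j$ in its selected mode is
$$e_v\lambda_v^{\alpha-1}\le(4+\varepsilon)^{\alpha-1}E_j\,t_v\exp(1-t_v)\le(4+\varepsilon)^{\alpha-1}E_j .$$
Sum over $j$, apply Lemma 1 and rescale $\varepsilon$.

(ii) For a trial speed $s$, give each task one mode of speed $s$ on each eligible processor. Then $\mathbf{(P_1)}$ is feasible whenever peak speed $s$ suffices. Find the least feasible $s$ within a factor $1+\varepsilon$ by binary search. Apply Lemma 4 with all $\lambda_v=4+\varepsilon$, and rescale $\varepsilon$. ∎

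Some violation of the speed limit in (i) is unavoidable, since keeping it below a factor $3/2$ is NP-hard even for SEMRPP [8].

### 6.2 Below the Bell number for every power parameter

**Theorem 4.** *For every fixed $\alpha>1$ there are $\delta_\alpha>0$ and a randomized polynomial time algorithm that, when $s_{max}=\infty$, returns a schedule of expected energy at most $(\tilde B_\alpha-\delta_\alpha)OPT$.*

The idea is that independent rounding loses nearly $\tilde B_\alpha$ only when the loads fluctuate. If the load varies within the eligible slots of a task, the task can shift its work in time. If those slots rise and fall together, the task can change processor. One update captures both gains.

A *profile* of $J_j$ on $P_i$ is a function $g\ge0$ supported on $A_{ij}$ with $\int g=w_{ij}$. Take one profile per task, with sum $S$. Running each slot $r$ at speed $S(r)$ gives a feasible schedule of energy $\int S^\alpha$.

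Let $(x,y)$ be optimal for the modes of Lemma 1, and let $V_{ij}$ be the set of modes of $J_j$ on $P_i$. Put
$$x_{ij}=\sum_{v\in V_{ij}}x_v,\qquad g_{ij}=\frac1{x_{ij}}\sum_{v\in V_{ij}}s_vy_v,\qquad L=\sum_vs_v^\alpha y_v ,$$
omitting pairs with $x_{ij}=0$. Then $g_{ij}$ is a profile, and $\int L$ is the value of $\mathbf{(P_1)}$. The algorithm uses constants $\gamma,\theta\in(0,1/4]$ that depend only on $\alpha$.

**Algorithm 2: Sample and Revise**

1. Independently for each $j$, let $X_j=g_{ij}$ with probability $x_{ij}$. Put $S=\sum_jX_j$ and $S_j=S-X_j$.
2. Draw a second independent sample, giving $S_j'$. Put
$$\xi_j(r)=\operatorname{sgn}\big(S_j'(r)-S_j(r)\big),\qquad\bar\xi_{ij}=\frac{\langle g_{ij},\xi_j\rangle}{w_{ij}},\qquad Z_j=\sum_ix_{ij}\bar\xi_{ij}.$$
3. Independently for each $j$, choose $P_i$ with probability $x_{ij}\big(1+\gamma(\bar\xi_{ij}-Z_j)\big)$, and let $Y_j=g_{ij}\cdot\big(1+\gamma(\xi_j-\bar\xi_{ij})\big)$.
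4. Independently for each $j$, use $Y_j$ with probability $\theta$, and $X_j$ otherwise.

The probabilities in step 3 are nonnegative and sum to 1, and each $Y_j$ is a profile.

We analyse one slot $r$ of a processor $P_i$, and we drop the argument $r$ when it is clear. Write $x_j=x_{ij}$ and $g_j=g_{ij}(r)$, and put
$$h_j(s)=g_j(s+g_j)^{\alpha-1},\qquad\Gamma=\sum_jx_j(1-x_j)\,\mathbb E\big|h_j(S_j)-h_j(S_j')\big| .$$
The first assertion of the next lemma is the bound of [10, 11]. The second is a stability version of it.

**Lemma 5.** *We have $\mathbb ES^\alpha\le\tilde B_\alpha L$. Moreover, there is $\eta=\eta(\alpha)>0$ such that in every slot either $\mathbb ES^\alpha\le(\tilde B_\alpha-\eta)L$ or $\Gamma\ge\eta L$.*

*Proof.* The case $L=0$ is trivial, so scale the speeds to make $L=1$. Let $N_v$ be independent Poisson variables with means $y_v(r)$, and put $\Pi=\sum_vs_vN_v$. Equivalently, $\Pi=\sigma_1+\dots+\sigma_N$, where $N$ is Poisson with mean 1, and the independent variables $\sigma_k$ equal $s_v$ with probability $y_v(r)$ and 0 otherwise. Since $\mathbb E\sigma_k^\alpha=1$,
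$$\mathbb E\Pi^\alpha\le\mathbb E\Big[N^{\alpha-1}\sum_{k\le N}\sigma_k^\alpha\Big]=\tilde B_\alpha. \tag{4}$$

The event that $N_v>0$ for some $v\in V_{ij}$ has probability at most $x_j$. Enlarge it, independently for each $j$, to an event $O_j$ of probability exactly $x_j$. The conditional expectation of $\Pi$ given the indicators of these events is $\sum_jg_j\mathbf 1_{O_j}$. This has the law of $S$, and we identify the two. Jensen's inequality gives the first assertion.

Suppose the second assertion fails. Then there is a sequence of slots, possibly from different instances, with $\mathbb ES^\alpha\to\tilde B_\alpha$ and $\Gamma\to0$. We use the uniform convexity of $L^\alpha$: if $\|U\|_\alpha$, $\|U'\|_\alpha$ and $\|(U+U')/2\|_\alpha$ have a common finite limit, then $\|U-U'\|_\alpha\to0$.

The inequality in (4) holds pointwise, and its expected slack tends to 0. Conditioning on $N=2$ gives $\|(\sigma_1+\sigma_2)/2\|_\alpha\to1$. Hence
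$$\|\sigma_1-\mathbb E\sigma_1\|_\alpha\le\|\sigma_1-\sigma_2\|_\alpha\to0 .$$
It follows that $\|\sigma_1-1\|_\alpha\to0$, and so $\mathbb E|\Pi-N|\to0$. Also $\|S\|_\alpha\le\|(S+\Pi)/2\|_\alpha\le\|\Pi\|_\alpha$, so $\|S-\Pi\|_\alpha\to0$. Thus $\mathbb E|S-N|\to0$, and
$$2\sum_jx_j(1-x_j)g_j=\sum_j\mathbb E|X_j-\mathbb EX_j|\ge\mathbb E|S-\mathbb ES|\to\mathbb E|N-1|=2/e .$$

Choose $M$ with $\tilde B_\alpha/M^{\alpha-1}\le1/6$. Since $\sum_jx_jg_j^\alpha\le\mathbb ES^\alpha\le\tilde B_\alpha$, we eventually have
$$\sum_{j:\,g_j\le M}x_j(1-x_j)g_j\ge1/6 .$$
Eventually, too, both $\Pr[S\le1/2]$ and $\Pr[S\ge M+1]$ exceed a constant $c>0$. So if $g_j\le M$, then with probability at least $c^2$ we have $S_j\le1/2$ and $S_j'\ge1$. Therefore
$$\Gamma\ge\frac{c^2}6\min_{0\le t\le M}\big[(1+t)^{\alpha-1}-(\tfrac12+t)^{\alpha-1}\big]>0 ,$$
which contradicts $\Gamma\to0$. ∎

Below, $K$ denotes constants that depend only on $\alpha$.

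**Lemma 6.** *In every slot, $\sum_j\mathbb E\big[(S_j+Y_j)^\alpha-S^\alpha\big]\le-\frac\gamma2\Gamma+K\gamma^2L$.*

*Proof.* Fix $j$ with $g_j>0$, since the other tasks contribute 0. For a nondecreasing function $h$, put $H=h(S_j(r))$. We use three facts.

(a) For every slot $r'$, $\ \mathbb E[\xi_j(r')H]\ge\mathbb E[\xi_j(r)H]=-\frac12\mathbb E|h(S_j)-h(S_j')|$.

(b) If $r'$ is a slot of $P_i$, then $\mathbb E[\xi_j(r')H]\le0$.

(c) If $r'$ is a slot of another processor $P_{i'}$, then $\mathbb E[\xi_j(r')H]\ge0$.

Exchanging the two samples gives $\mathbb E[\xi_j(r')H]=\frac12\mathbb E[\xi_j(r')(h(S_j)-h(S_j'))]$, which proves (a).

Averaged over the second sample, $\xi_j(r')$ is a nonincreasing function of $S_j(r')$ with mean 0. Order the choices of every task with $P_i$ last and, for (c), with $P_{i'}$ first. Then $H$ is nondecreasing in these independent choices. The load $S_j(r')$ is nondecreasing in case (b) and nonincreasing in case (c). Both facts follow from Harris's inequality, which says that nondecreasing functions of independent variables have nonnegative covariance.

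Now define
$$\mu_j(\gamma)=\mathbb E[(S_j+Y_j)^\alpha-S_j^\alpha]=x_j\,\mathbb E\Big[\big(1+\gamma(\bar\xi_{ij}-Z_j)\big)\Big(\big(S_j+g_j+\gamma g_j(\xi_j-\bar\xi_{ij})\big)^\alpha-S_j^\alpha\Big)\Big].$$
Since $\mu_j(0)=\mathbb E[S^\alpha-S_j^\alpha]$, we must bound $\sum_j(\mu_j(\gamma)-\mu_j(0))$. With $d_j(s)=(s+g_j)^\alpha-s^\alpha$,
$$\frac{\mu_j'(0)}{x_j}=\mathbb E[(\bar\xi_{ij}-Z_j)\,d_j(S_j)]+\alpha\,\mathbb E[(\xi_j-\bar\xi_{ij})\,h_j(S_j)]. \tag{5}$$

The functions $h_j$ and $d_j$ are nondecreasing. So is $d_j-h_j$, because its derivative
$$(s+g_j)^{\alpha-1}+(\alpha-1)s(s+g_j)^{\alpha-2}-\alpha s^{\alpha-1}$$
is nonnegative by the weighted AM–GM inequality.

Write $\bar\xi_{ij}-Z_j=(1-x_j)\bar\xi_{ij}-\sum_{i'\ne i}x_{i'j}\bar\xi_{i'j}$. Apply (c) to $d_j$, and then (b) to $d_j-h_j$. This shows that the first term of (5) is at most $(1-x_j)\mathbb E[\bar\xi_{ij}h_j(S_j)]$. By (a), the second expectation in (5) is nonpositive, so its coefficient $\alpha$ may be lowered to $1-x_j$. Adding the two bounds gives
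$$\mu_j'(0)\le x_j(1-x_j)\,\mathbb E[\xi_j(r)h_j(S_j)].$$
By (a), $\sum_j\mu_j'(0)\le-\Gamma/2$.

For $\gamma\le1/4$, the quantity $S_j+g_j+\gamma g_j(\xi_j-\bar\xi_{ij})$ lies within a factor 2 of $S_j+g_j$. Differentiating twice therefore gives $|\mu_j''|\le Kx_j\mathbb Eh_j(S_j)$. Finally, $\sum_jx_j\mathbb Eh_j(S_j)=\mathbb ES^\alpha\le\tilde B_\alpha L$, and Taylor's theorem completes the proof. ∎

*Proof of Theorem 4.* It remains to bound the interaction between revised tasks. Condition on all $X_j$ and $Y_j$. Let $F(\theta)$ be the expected power in slot $r$ after step 4. Put $U=\sum_j(X_j+Y_j)$ and $\nu=\min\{1,\alpha-1\}$. If $W_j$ is the final contribution of the tasks other than $J_j$, then
$$F'(\theta)=\sum_j\mathbb E\int_{X_j}^{Y_j}\alpha(W_j+t)^{\alpha-1}dt,\qquad\mathbb E|W_j-S_j|\le\theta U .$$
For $s,s'\in[0,U]$ we have $|s^{\alpha-1}-s'^{\,\alpha-1}|\le\alpha U^{\alpha-1-\nu}|s-s'|^\nu$. With Jensen's inequality this gives $|F'(\theta)-F'(0)|\le\alpha^2\theta^\nu U^\alpha$. Hence
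$$F(\theta)\le S^\alpha+\theta\sum_j\big[(S_j+Y_j)^\alpha-S^\alpha\big]+\alpha^2\theta^{1+\nu}U^\alpha. \tag{6}$$

Given the two samples, the $Y_j$ are independent. Each is at most $2g_j$ and is nonzero with probability at most $2x_j$. Multiply each by an independent fair coin with values 0 and 2. By Jensen's inequality, this does not decrease the $\alpha$-th moment of their sum. The new sum is stochastically dominated by four times an independent copy of $S$. Hence $\mathbb EU^\alpha\le5^\alpha\tilde B_\alpha L$.

By (6) and Lemmas 5 and 6, the expected power in the slot is at most
$$\mathbb ES^\alpha-\tfrac{\theta\gamma}2\Gamma+K\theta(\gamma^2+\theta^\nu)L\ \le\ \Big(\tilde B_\alpha-\theta\big(\tfrac{\gamma\eta}2-K\gamma^2-K\theta^\nu\big)\Big)L .$$
Choose $\gamma$, and then $\theta$, so small that $K\gamma^2+K\theta^\nu\le\gamma\eta/4$. Summing over the slots, the expected energy is at most $(\tilde B_\alpha-\theta\gamma\eta/4)\int L$. Lemma 1 with a small enough $\varepsilon$ gives the theorem, with $\delta_\alpha=\theta\gamma\eta/8$. ∎

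## 7 Conclusion

For preemptive non-migratory scheduling with unbounded speeds and arbitrary time and processor eligibility, the best ratio achievable in randomized polynomial time is $2^{\Theta(\alpha)}$ as $\alpha$ grows, unless NP $\subseteq$ BPP. It is strictly below the Bell number for every $\alpha>1$. In the same model, the peak speed can be approximated within $4+\varepsilon$.

Two questions remain open. The correct base of the exponential lies between $3/2$ and $4$. For the practical range $\alpha\le3$, our margin $\delta_\alpha$ comes from a limiting argument, and a substantial explicit improvement is still to be found.
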